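# A short proof of the local convergence estimates for the DIIS acceleration method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two convergence theorems of Rohwedder and Schneider for DIIS applied to nonlinear equations in a Hilbert space. The setting is theirs: the Jacobian is Lipschitz at the root and close to the identity, the starting value is close to the root, and the stored residual differences are uniformly linearly independent. We show that DIIS then converges q-linearly. We also show that, as long as no iterate is discarded after a restart, its residuals agree with those of DIIS for the linearized equation up to a quadratic error. The constants are explicit and independent of the dimension and of the length of the history. Besides Taylor's formula, the proofs use one bound for the mixing coefficients and one elementary inequality for orthogonal projectors. An example in the plane disproves a sharpening of the quadratic error term conjectured by Rohwedder and Schneider.

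**Mathematics Subject Classification (2020).** 65B99; 65H10; 65J15.

**Keywords.** DIIS, Anderson acceleration, nonlinear equations, Broyden's method, GMRES, local convergence.

## 1. Introduction

Pulay's DIIS method [9], a form of Anderson acceleration [1], is a standard way to speed up the iterations of electronic structure theory. It applies to an equation

$$g(x^*)=0 \tag{1.1}$$

and replaces the basic step $x_{n+1}=x_n-g(x_n)$ by

$$x_{n+1}=\sum_{i=\ell(n)}^{n}c_i\big(x_i-g(x_i)\big),\quad\text{where } (c_i) \text{ minimizes } \Big\|\sum_{i=\ell(n)}^{n}c_i\,g(x_i)\Big\| \text{ subject to } \sum_{i=\ell(n)}^{n}c_i=1. \tag{1.2}$$

The index $\ell(n)\le n$ marks the oldest iterate in use, and a step with $\ell(n)=n$ is a *restart*.

Rohwedder and Schneider [11] analyzed (1.2) near a root at which $g'$ is Lipschitz and $J=g'(x^*)$ is close to the identity, assuming uniform linear independence of the stored differences $g(x_{i+1})-g(x_i)$. Their Theorem 5.2 asserts q-linear convergence. Their main estimate, Theorem 5.4, states that if all iterates since a restart at $\ell$ have been kept, then

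$$\|g(x_{n+1})\|\le c_1\|g(x_n)\|^2+c_2\,d_{n-\ell}\,\|g(x_\ell)\|+c_3\|g(x_\ell)\|^2. \tag{1.3}$$

Here $d_{n-\ell}$ is the factor by which $n-\ell$ steps of DIIS reduce the residual of the linearized equation, a quantity governed by GMRES [12]. Both proofs are omitted from [11] because of their length and are deferred to the thesis [10]; we know them only through the outline in [11]. The first adapts the analysis of Broyden's method with projected updates by Gay and Schnabel [4]. The second splits the error into three terms and estimates each separately.

Several related results have appeared since. Toth and Kelley [13] proved r-linear convergence for bounded mixing coefficients. Chupin, Dupuy, Legendre and Séré [2] obtained coefficient bounds from restart and adaptive-depth rules, and Lerman and Zhang [6] recently gave improved rates for fixed windows with capped coefficients. Closest to our first proof is the one-step estimate of Pollock and Rebholz [8]. They use linear independence to factor the newest residual out of the nonlinear error, with constants that come from inverting a triangular QR factor and grow with the depth. Closest to our second proof are Wei, Bao, Liu and Yang [15, Lemma 4.4] and, for gradient methods, Ouyang, Liu and Milzarek [7]. Both compare a restarted nonlinear run with a linear one, the former through Gram–Schmidt recurrences and the latter through a perturbed linear system. These comparisons ask less of $J$ than [11] does, but they impose a fixed bound on the length of the history. They therefore do not yield (1.3), in which that length is unrestricted.

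In the present paper we prove both theorems of [11], under the assumptions made there, from one observation. While the errors decay geometrically, the coefficient of the $i$-th difference in any linear combination $u$ is at most a constant times $\|u\|/\|x_i-x^*\|$. Applied to the Taylor remainders, this gives linear convergence. Applied to the discrepancy between the nonlinear and the linear residuals, it shows that a DIIS step contracts this discrepancy, up to a quadratic term. Each application ends in a geometric series, so the length of the history never enters. The proofs need no estimates for approximate Jacobians, no matrix factorizations and no Krylov spaces. The comparison with a linear run is the idea of [11], and the form of our remainder bound is that of [8].

Sections 2 and 3 express a DIIS step by an orthogonal projection. Section 4 contains the two theorems (Theorems 4.2 and 4.5), followed by the counterexample to the conjecture of [11].

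## 2. Notations and basic facts about DIIS

Let $V$ be a real Hilbert space of any dimension and $g:V\to V$. The iteration stops when $g(x_n)=0$, and statements about step $n$ refer to steps that are carried out. We write

$$g_i=g(x_i),\qquad s_i=x_{i+1}-x_i,\qquad y_i=g_{i+1}-g_i,$$

and denote by $Q_n$ the orthogonal projector onto $Y_n=\operatorname{span}\{y_i:\ell(n)\le i<n\}$. At a restart, $Q_n=0$.

Consider step $n$ and put $\ell=\ell(n)$. The partial sums $a_i=c_\ell+\dots+c_i$, $\ell\le i<n$, parametrize the coefficient vectors with sum one. For any sequence $(v_i)$ in $V$, summation by parts gives

$$\bar v_n:=\sum_{i=\ell}^{n}c_iv_i=v_n-\sum_{i=\ell}^{n-1}a_i(v_{i+1}-v_i). \tag{2.1}$$

So (1.2) minimizes $\|g_n-\sum a_iy_i\|$ over all $(a_i)$, and every minimizer satisfies

$$\sum_{i=\ell}^{n-1}a_iy_i=Q_ng_n,\qquad \bar g_n=(I-Q_n)g_n,\qquad x_{n+1}=\bar x_n-\bar g_n. \tag{2.2}$$

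From now on, a bar denotes the combination (2.1) with the minimizing coefficients.

**Remark 2.1.** *(DIIS as a projected Broyden's method)* Formula (2.2) contains the equivalence stated in [11, Theorem 3.2], see also [3]; we will not need it below. Let the stored $y_i$ be linearly independent, and define $H_n$ by $H_ny_i=s_i$ for $\ell\le i<n$ and $H_n=I$ on $Y_n^\perp$. Then (2.2) reads $x_{n+1}=x_n-H_ng_n$. With the full history, $H_{n+1}-H_n$ vanishes on $Y_n$ and on $Y_{n+1}^\perp$, so it is a rank-one map $w\langle\hat y_n,\cdot\rangle$ with $\hat y_n=(I-Q_n)y_n$. Evaluation at $y_n$ gives $w=(s_n-H_ny_n)/\langle\hat y_n,y_n\rangle$.

## 3. DIIS applied to linear problems

Let $J$ be a bounded operator with bounded inverse, and let $r(z)=Jz-b$. We apply DIIS to $r$, starting at $z_\ell$ and keeping all iterates $z_\ell,z_{\ell+1},\dots$. We write $r_k=r(z_k)$ and denote by $P_k$ the orthogonal projector onto $\operatorname{span}\{r_{i+1}-r_i:\ell\le i<k\}$.

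By (2.2), applied to $r$, we have $\bar r_k=(I-P_k)r_k$ and $z_{k+1}=\bar z_k-\bar r_k$. Since $r$ is affine, $r(\bar z_k)=\bar r_k$, and hence

$$r_{k+1}=(I-J)(I-P_k)\,r_k. \tag{3.1}$$

As $J$ is invertible, (3.1) determines $z_{k+1}$ even if the minimizing coefficients are not unique. Once a residual vanishes, the sequence is stationary.

**Remark 3.1.** *(Connection with GMRES, cf. [11, 14])* This remark only serves to interpret (1.3). If $\|I-J\|<1$, then $\bar r_k$ is the GMRES residual, that is, the element of least norm in

$$B_k=\{p(J)r_\ell:\ \deg p\le k-\ell,\ p(0)=1\}.$$

Indeed, $\bar r_k$ has least norm in the affine hull $A_k$ of $r_\ell,\dots,r_k$, and $A_k\subseteq B_k$ by (3.1). If $\bar r_j=0$ for some $j<k$, both minima are zero. Otherwise $\|r_{j+1}\|<\|\bar r_j\|$, and so $r_{j+1}\notin A_j$, for all $\ell\le j<k$. Then $\dim A_k=k-\ell$ and $A_k=B_k$.

## 4. Convergence analysis for DIIS

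### 4.1. Assumptions and linear convergence

We adopt the hypotheses of [11, Section 5] and make the smallness conditions explicit.

**Assumptions and Notations 4.1.**

(i) *The function $g$ is differentiable on an open convex set $E$ containing a root $x^*$. The operator $J=g'(x^*)$ has a bounded inverse, and $\|g'(x)-J\|\le K\|x-x^*\|$ on $E$.*

(ii) *There is a $\tau>1$ such that in every step $n$,*

$$\operatorname{dist}\big(y_i,\ \operatorname{span}\{y_j:\ell(n)\le j<n,\ j\ne i\}\big)\ge\frac{\|y_i\|}{\tau}\qquad\text{for all }\ell(n)\le i<n. \tag{4.1}$$

(iii) *A number $0<q<1/(2\tau)$ is given. We put $\delta=q/12$ and choose $\epsilon>0$ such that $10\tau K\epsilon\le q$ and the closed ball of radius $\epsilon$ about $x^*$ lies in $E$. We assume*

$$\|I-J^{-1}\|\le\delta,\qquad\|x_0-x^*\|\le\epsilon.$$

*We write $M=I-J$, $N(x)=g(x)-J(x-x^*)$, $N_i=N(x_i)$ and $\rho_i=\|x_i-x^*\|$.*

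Condition (4.1) is the linear independence condition (5.4) of [11]. The projector in that condition is described there as projecting onto the span of the other differences. We read it as projecting onto the orthogonal complement of that span, as linear independence requires; the literal version would fail even for a single nonzero difference.

We record some immediate consequences. From $M=(I-M)(J^{-1}-I)$ and $\delta<1/24$ we get

$$\|M\|\le\frac{\delta}{1-\delta}\le\frac1{23},\qquad\|J^{-1}\|\le\frac{25}{24}. \tag{4.2}$$

For $\|x-x^*\|\le\epsilon$, the mean value inequality gives the first of the bounds

$$\|N(x)\|\le\tfrac K2\|x-x^*\|^2,\qquad \tfrac56\|x-x^*\|\le\|g(x)\|\le\tfrac76\|x-x^*\|. \tag{4.3}$$

The second follows from $g(x)-(x-x^*)=N(x)-M(x-x^*)$ and $K\epsilon/2+\|M\|\le\frac1{40}+\frac1{23}<\frac16$.

**Theorem 4.2.** *(Linear convergence; Theorem 5.2 of [11])*

*Under Assumptions 4.1, all iterates lie in $E$, and in every step*

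$$\|x_{n+1}-x^*\|\le q\,\|x_n-x^*\|.$$

The proof rests on the following lemma, which will also give the refined estimate.

**Lemma 4.3.** *Under Assumptions 4.1, suppose that $\rho_{i+1}\le q\rho_i$ for all $i<n$, and let $\ell=\ell(n)$.*

(i) *If $u=\sum_{i=\ell}^{n-1}\alpha_iy_i$, then $|\alpha_i|\le4\tau\|u\|/\rho_i$ for each $i$. In particular, these $y_i$ are linearly independent.*

(ii) *The next iterate satisfies*

$$J(x_{n+1}-x^*)=M\bar g_n-\bar N_n,\qquad\|\bar N_n\|\le7\tau K\rho_\ell\,\rho_n. \tag{4.4}$$

*Proof.* (i) By (4.3) and $q<1/2$, we have $\|y_i\|\ge\frac56\rho_i-\frac76\rho_{i+1}\ge\rho_i/4$. Thus (4.1) gives

$$\|u\|\ge|\alpha_i|\,\frac{\|y_i\|}{\tau}\ge|\alpha_i|\,\frac{\rho_i}{4\tau}.$$

(ii) Combining the equations $g_i=J(x_i-x^*)+N_i$ with the coefficients $c_i$ yields $\bar g_n=J(\bar x_n-x^*)+\bar N_n$. Since $x_{n+1}=\bar x_n-\bar g_n$, the identity follows.

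Part (i) with $u=Q_ng_n$ gives $|a_i|\le\frac{14}3\tau\rho_n/\rho_i$, and (4.3) gives $\|N_{i+1}-N_i\|\le\frac58K\rho_i^2$. By (2.1) and $\sum_{i=\ell}^{n-1}\rho_i\le2\rho_\ell$,

$$\|\bar N_n\|\le\tfrac12K\rho_n^2+\tfrac{35}{12}\,\tau K\rho_n\sum_{i=\ell}^{n-1}\rho_i\le7\tau K\rho_\ell\,\rho_n.\qquad\square$$

*Proof of Theorem 4.2.* Suppose that $\rho_{i+1}\le q\rho_i$ for all $i<n$, which is vacuous for $n=0$. Apply $J^{-1}$ to (4.4) and use $J^{-1}M=J^{-1}-I$ and $\|\bar g_n\|\le\|g_n\|$. This gives

$$\rho_{n+1}\le\delta\|g_n\|+\tfrac{25}{24}\cdot7\tau K\epsilon\,\rho_n\le\Big(\tfrac7{72}+\tfrac{35}{48}\Big)q\rho_n\le q\rho_n.$$

In particular $\rho_{n+1}\le\epsilon$, so $x_{n+1}\in E$. $\square$

### 4.2. A refined convergence estimate

The linear problem used for comparison is that of [11, Definition 5.3].

**Definition 4.4.** *Fix a step $n$ and let $\ell=\ell(n)$. Let $z_\ell=x_\ell,\ z_{\ell+1},\dots$ be the iterates of Section 3 for the linearized residual*

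$$r(z)=g(x_n)+J(z-x_n)=J(z-x^*)+N_n.$$

*The residual reduction factors are $d_j=\|r_{\ell+j}\|/\|r_\ell\|$.*

Under Assumptions 4.1, Theorem 4.2 and (4.3) give

$$\|g_\ell-r_\ell\|=\|N_\ell-N_n\|\le K\rho_\ell^2. \tag{4.5}$$

As $K\rho_\ell^2\le\rho_\ell/20<\|g_\ell\|$, we have $r_\ell\ne0$, so the $d_j$ are well defined. By (3.1), $d_{j+1}\le\|M\|\,d_j\le1$.

**Theorem 4.5.** *(Refined estimate; contains Theorem 5.4 of [11])*

*Let Assumptions 4.1 hold, and suppose that $\ell(k)=\ell:=\ell(n)$ for all $\ell\le k\le n$. Then*

$$\|g(x_k)-r(z_k)\|\le15\tau K\|x_\ell-x^*\|^2\qquad\text{for all }\ell\le k\le n+1, \tag{4.6}$$

*and*

$$\Big|\,\|g(x_{n+1})\|-d_{n+1-\ell}\,\|g(x_\ell)\|\,\Big|\le24\tau K\|g(x_\ell)\|^2. \tag{4.7}$$

*In particular, (1.3) holds with $c_1=0$, $c_2=\delta/(1-\delta)$ and $c_3=12K/q$.*

We need a classical fact on the gap between two subspaces, cf. [5, Chapter I, §6], and include its proof. It has no smallness condition on $\theta$, so the linear residuals need not satisfy any independence assumption.

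**Lemma 4.6.** *Let $Y,Y'$ be finite-dimensional subspaces of $V$ with orthogonal projectors $Q,P$. Let $\theta\ge0$, and let $T:Y\to Y'$ be linear and onto with $\|u-Tu\|\le\theta\|u\|$ for all $u\in Y$. Then $\|P-Q\|\le\theta$.*

*Proof.* For $u\in Y$ we have $\|(I-P)u\|\le\|u-Tu\|$, so $\|(I-P)Q\|\le\theta$. Any nonzero $u'\in Y'$ is of the form $Tu$ with $u\neq0$, and

$$\frac{\operatorname{dist}(u',\mathbb Ru)}{\|u'\|}=\frac{\operatorname{dist}(u,\mathbb Ru')}{\|u\|}\le\theta,$$

because both quotients equal the sine of the angle between $u$ and $u'$. Hence $\|P(I-Q)\|=\|(I-Q)P\|\le\theta$. The two terms of $(P-Q)v=P(I-Q)v-(I-P)Qv$ are orthogonal, so

$$\|(P-Q)v\|^2\le\theta^2\|(I-Q)v\|^2+\theta^2\|Qv\|^2=\theta^2\|v\|^2.\qquad\square$$

*Proof of Theorem 4.5.* By Theorem 4.2, Lemma 4.3 applies in every step. Put $\Delta=15\tau K\rho_\ell^2$. We prove $\|g_k-r_k\|\le\Delta$ by induction on $k$, starting from (4.5). Let $\ell\le k\le n$, and suppose that $\|g_i-r_i\|\le\Delta$ for $\ell\le i\le k$.

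Define a linear map $T$ from $Y_k$ onto the range of $P_k$ by $Ty_i=r_{i+1}-r_i$ for $\ell\le i<k$. Then $\|y_i-Ty_i\|\le2\Delta$. For $u\in Y_k$, Lemma 4.3(i) and $\rho_k\le q^{k-i}\rho_i$ give

$$\|u-Tu\|\le8\tau\Delta\|u\|\sum_{i=\ell}^{k-1}\frac1{\rho_i}\le8\tau\Delta\|u\|\,\frac{2q}{\rho_k}\le\frac{8\Delta}{\rho_k}\,\|u\|.$$

By Lemma 4.6, $\|P_k-Q_k\|\le8\Delta/\rho_k$. The factor $1/\rho_k$ cancels when this operator acts on $g_k$:

$$\|(I-Q_k)g_k-(I-P_k)r_k\|\le\|(I-P_k)(g_k-r_k)\|+\|(P_k-Q_k)g_k\|\le\Delta+\tfrac76\cdot8\Delta\le11\Delta.$$

Now (4.4) says that $g_{k+1}=M(I-Q_k)g_k-\bar N_k+N_{k+1}$, while (3.1) says that $r_{k+1}=M(I-P_k)r_k$. Subtracting, we obtain

$$\|g_{k+1}-r_{k+1}\|\le\tfrac{11}{23}\Delta+7\tau K\rho_\ell^2+\tfrac12K\rho_\ell^2\le\tfrac12\Delta+\tfrac12\Delta.$$

This proves (4.6).

Next, $\|r_{n+1}\|=d_{n+1-\ell}\|r_\ell\|$ with $d_{n+1-\ell}\le1$. By (4.5) and (4.6), the left-hand side of (4.7) is therefore at most $16\tau K\rho_\ell^2$. Since $\rho_\ell\le\frac65\|g_\ell\|$, (4.7) follows. Finally, $d_{n+1-\ell}\le\frac{\delta}{1-\delta}\,d_{n-\ell}$ by (4.2), and $24\tau\le12/q$. This gives (1.3). $\square$

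### 4.3. The quadratic term cannot be improved

After their Theorem 5.4, Rohwedder and Schneider conjecture that the third error term, which arises from $\|g(x_{n+1})-g(z_{n+1})\|$, is of order $\|g(x_\ell)\|\,\|g(x_n)\|$. This fails already with two stored iterates.

**Proposition 4.7.** *(A counterexample)*

*For every $\tau>1$ and $0<q<1/(2\tau)$, there are a polynomial map $g:\mathbb R^2\to\mathbb R^2$ and starting values $x_0\to x^*$ that satisfy Assumptions 4.1 with $\ell(0)=\ell(1)=0$, such that for $n=1$*

$$d_1=0,\qquad g(z_2)=0,\qquad\frac{\|g(x_2)\|}{\|g(x_0)\|\,\|g(x_1)\|+\|g(x_1)\|^2}\longrightarrow\infty.$$

*Hence neither the conjectured bound nor (1.3) with $\|g(x_\ell)\|\,\|g(x_n)\|$ in place of $\|g(x_\ell)\|^2$ holds with constants that stay bounded as $x_0\to x^*$.*

*Proof.* Choose $0<\eta<1$ with $\eta/(1-\eta)\le\delta$, and let

$$g(u,v)=\big(u,\ (1-\eta)v+u^2\big),\qquad x^*=0,\qquad x_0=(t,0),\quad t\downarrow0.$$

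Then $J=\operatorname{diag}(1,1-\eta)$ and $K=2$. We restart in every step from $n=2$ on. At most one difference is ever stored, so (4.1) holds. The first step gives

$$g_0=(t,t^2),\qquad x_1=(0,-t^2),\qquad g_1=\big(0,-(1-\eta)t^2\big).$$

Since $N_1=0$, the linearized residual is $r(z)=Jz$. Thus $z_1=x_0-Jx_0=0$, whence $d_1=0$ and $z_2=0$.

For the nonlinear step, $y_0=(-t,-(2-\eta)t^2)$ and $a_0=\langle g_1,y_0\rangle/\|y_0\|^2=O(t^2)$. By (2.2),

$$x_2=x_1-g_1+a_0(y_0-s_0)=\big(0,\ -\eta t^2+O(t^4)\big).$$

So $\|g(x_2)\|=\eta(1-\eta)t^2+O(t^4)$, whereas $\|g_0\|\,\|g_1\|+\|g_1\|^2=O(t^3)$. $\square$

## 5. Concluding remarks

Under Assumptions 4.1, and for a history kept in full since a restart at $\ell$, Theorem 4.5 and Remark 3.1 describe the DIIS residual $g(x_{n+1})$ up to an error $O(\|g(x_\ell)\|^2)$. It is $I-J$ applied to the residual of $n-\ell$ GMRES steps for the linearized equation. The error bound does not grow with the length of the history, and by Proposition 4.7 its order cannot be improved in general.

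Differentiability of $g$ entered only through the remainder bound in (4.3). The closeness of $J$ to the identity, which we share with [11], was used both to obtain the geometric decay and to close the induction in Theorem 4.5. Our argument does not address estimates that are uniform in the history under the weaker condition $\|I-J\|<1$.
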